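\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hon}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Med}{\mathsf{Median}}
\newcommand{\Sum}{\mathsf{Sum}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Almost-Everywhere Byzantine Fault-Tolerance in Peer-to-Peer\\ Optimization over Arbitrary Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact Byzantine fault-tolerance in peer-to-peer optimization when the number $f$ of faulty agents may far exceed the connectivity of the network. Some non-faulty agents must then be given up, and the goal is that almost all agents still find the exact minimum of the non-faulty agents' aggregate cost. The network is synchronous and is an arbitrary known graph with $n$ agents and maximum degree $\Delta$. The non-faulty costs are convex, $\mu$-smooth and $2f$-redundant, their average is $\lambda$-strongly convex, and $\kappa=\mu/\lambda$.

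Let $\sigma$ be the largest number of agents, deleted ones included, that can lie outside the largest connected component after $2f$ agents are deleted. If $(\sigma-f)/(n-f)<1/\kappa$, an exhaustive algorithm loses only $O(\Delta^2n/\kappa)$ agents. If the inequality fails, $\kappa\ge2$ and $\Delta\le 2f\le n-2$, every deterministic algorithm loses more than $n/8$ agents in some execution. In this range of $f$ the inequality is therefore the exact threshold of every network, once $\kappa\ge(400\Delta)^2$. The main step extends Upfal's theorem on expanders to all graphs: $f$ Byzantine agents cut off only $O(\Delta^2\sigma)$ agents from reliable communication.

We also give a linearly convergent gradient-descent method. For $\kappa\ge9$ it tolerates an $\Omega(1/\Delta)$ fraction of the threshold for condition number $2\kappa$, in every dimension. Its iterations have polynomial cost, given a decomposition of the graph that is computed once and may take exponential time to find.
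\end{abstract}

\tableofcontents

\section{Introduction}

Distributed optimization in a peer-to-peer (P2P) system involves $n$ agents and no server. Agent $i$ holds a cost function $Q_i:\R^d\to\R$, talks only to its neighbors in a network, and wants a minimum point of $\sum_iQ_i$. For instance, the agents may be sensors spread over a field, each of which sees a few features of a common object. Without faults, distributed gradient-descent solves the convex problem on any connected network~\cite{NO}. We ask how many Byzantine agents a given network can withstand if the solution is to remain exact.

\subsection{Byzantine fault-tolerance}

An unknown set $F$ of at most $f$ agents is Byzantine faulty. These agents know everything, collude, and may send different messages to different neighbors. The remaining agents form the set $\Hon$ and seek a minimum point of $\sum_{i\in\Hon}Q_i$. Gupta and Vaidya~\cite{GV20} showed that this requires the following property.

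\begin{definition}[{\bf $2f$-redundancy}]
The non-faulty costs are $2f$-redundant if $\sum_{i\in S}Q_i$ and $\sum_{i\in\Hon}Q_i$ have the same minimum points for every $S\subseteq\Hon$ with $|S|\ge n-2f$.
\end{definition}

In the paper that is our starting point~\cite{GV21}, they gave an exact P2P gradient-descent method for the \emph{complete} network. It requires $2f$-redundancy and $f/n<\lambda/(\lambda+2\sqrt d\,\mu)$, where $\mu$ and $\lambda$ are the smoothness and strong convexity constants.

Large P2P networks are sparse, and there the demand that \emph{every} non-faulty agent succeed is very restrictive. It forces $(2f+1)$-connectivity~\cite{Dolev,LV}, so a network of degree ten tolerates at most four faults, however large it is. Following Dwork, Peleg, Pippenger and Upfal~\cite{DPPU}, we allow a few agents to be lost. We do not relax the accuracy.

\begin{definition}[{\bf $(f,\ell)$-resilience}]
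An algorithm is $(f,\ell)$-resilient if, in every execution with at most $f$ faulty agents, at least $n-\ell$ agents are non-faulty and output, or converge to, the same minimum point of $\sum_{i\in\Hon}Q_i$. All other agents, including the faulty ones, are \emph{lost}.
\end{definition}

\noindent{\bf System architecture:} The network is an undirected graph $G=(V,E)$ with $n$ agents and maximum degree $\Delta\ge1$. The agents know $G$ and $f$, and $1\le f<n/2$. Communication is synchronous, and an agent knows on which link a message arrived. The set $F$ is fixed during an execution. Algorithms are deterministic and use no cryptography.

\subsection{Summary of our contributions}

The answer depends on how $G$ falls apart under \emph{deletions}. Define
\[
\sigma(k)=\max_{Z\subseteq V,\ |Z|\le k}\ \bigl(n-\text{size of the largest component of }G-Z\bigr).
\]
We write $\sigma=\sigma(2f)$ and $\kappa=\mu/\lambda$. Note that $\sigma\ge2f$.

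\begin{itemize}
\item We determine the exact threshold of every network, for condition numbers that are large relative to the degree (Theorem~\ref{thm:threshold}).

\begin{theorem*}[Informal]
Consider convex, $\mu$-smooth, $2f$-redundant costs with a $\lambda$-strongly convex average. Let $\kappa\ge(400\Delta)^2$ and $\Delta\le2f\le n-2$. An $(f,n/8)$-resilient algorithm exists if and only if
\begin{equation}\label{eq:threshold}
\frac{\sigma(2f)-f}{n-f}<\frac{\lambda}{\mu}.
\end{equation}
When it exists, only $O(\Delta^2n/\kappa)$ agents need be lost.
\end{theorem*}

For large $n/\kappa$, the threshold is $\Theta(n/\kappa)$ on a bounded-degree expander, where $\sigma(k)=\Theta(k)$. It is $\Theta(\sqrt{n/\kappa})$ on the square grid, where $\sigma(k)=\Theta(k^2)$ for $k\le\sqrt n$. The algorithm that attains it is exhaustive.

\item The main step is a theorem about graphs. In every network, $f$ Byzantine agents cut off only $O(\Delta^2\sigma(2f))$ agents from reliable communication (Theorem~\ref{thm:doomed} and Corollary~\ref{cor:transmit}). No expansion is assumed. This is an almost-everywhere form of Dolev's connectivity theorem~\cite{Dolev}, with the same factor $2$.

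\item We give a gradient-descent method whose tolerance does not depend on $d$ (Theorem~\ref{thm:gd} and Corollary~\ref{cor:gd}). Suppose that $\kappa\ge9$ and that $f_0$ satisfies~\eqref{eq:threshold} for condition number $2\kappa$. Then the method tolerates $\lfloor cf_0/\Delta\rfloor$ faults for an absolute constant $c>0$, loses fewer than $n/\kappa$ agents, and converges linearly. Each iteration has polynomial cost, given a precomputed decomposition of $G$.

\item If links are faulty instead of agents, and the costs share a minimum point, we obtain the exact threshold for all $\kappa\ge4$ and all degrees (Theorem~\ref{thm:links}).
\end{itemize}

We have not tried to optimize the numerical constants.

\subsection{Related work}

Su and Vaidya~\cite{SV} and Sundaram and Gharesifard~\cite{SG} obtain approximate solutions for scalar costs. Exact solutions under redundancy on incomplete networks are studied by Zhu et al.~\cite{ZLVL} and by Liu and Vaidya~\cite{LV}, who also adapt the notion of redundancy to the graph. These works require every non-faulty agent to succeed. We allow faults that surround some non-faulty agents completely.

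Gaucher, Dieuleveut and Hendrikx~\cite{GDH} analyze robust gossip on sparse graphs. They bound the Byzantine weight in every non-faulty neighborhood in terms of the algebraic connectivity of the non-faulty subgraph. As they point out, their converse holds for a worst-case graph with these parameters. Our converse holds graph by graph, and we do not restrict the location of the faults.

Almost-everywhere fault-tolerance has mostly been studied on networks chosen for the purpose~\cite{DPPU}. The closest result to ours is by Upfal~\cite{Upfal}, who showed that good bounded-degree expanders lose only $O(f)$ agents, for $f$ up to a constant fraction of $n$. His protocol floods all paths and searches for a fault set that explains the messages. We use this decoding rule, and his idea of keeping only agents that see a minority of lost neighbors. The new part is the construction of the lost set in a graph that does not expand. Bafna and Minzer~\cite{BM} construct particular constant-degree networks with efficient protocols. Augustine, Dufoulon and Pandurangan~\cite{ADP} treat agreement on expanders of unknown topology, and Maurer and Tixeuil~\cite{MT} treat grids. We know of no earlier exact threshold for almost-everywhere optimization on general graphs.

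Our algorithms borrow several known tools. Updates by signs of differences come from total-variation methods~\cite{BBJ,PLL}. The pruning and decomposition steps are relatives of expander pruning~\cite{SW} and boundary-linked expander decomposition~\cite{GRST}. We also use geometric step-sizes~\cite{Goffin}, the $\ell_1$-stability of order-preserving maps~\cite{CT}, and Lepski's rule for choosing a scale~\cite{Lepski}. The passage from an aggregation error to convergence follows the server-based analysis, e.g.,~\cite{AGGPR}.

\section{Proposed Algorithms}

Both algorithms use one decomposition of the network, which we describe first.

\subsection{Notations and Definitions}

We write $x[k]$ for the $k$-th coordinate of $x$ and $\norm{x}$ for its Euclidean norm. For disjoint $X,Y\subseteq V$, $e(X,Y)$ is the number of links between them. For numbers $a_i$ indexed by agents, $a(X)=\sum_{i\in X}a_i$.

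\begin{definition}[{\bf Profile}]
Let $s\le n/9$ and $I$ be positive integers. The network has profile $(s,I)$ if $e(X,V\setminus X)\ge I$ whenever $s\le|X|\le n/2$.
\end{definition}

\begin{lemma}\label{lem:profile}
If $\sigma<n/2$, then $e(X,V\setminus X)>2f$ whenever $\sigma-f\le|X|\le n/2$.
\end{lemma}

\begin{proof}
Let $|X|\le n/2$ and $e(X,V\setminus X)\le2f$. Delete exactly $2f$ agents outside $X$, including all neighbors of $X$. The largest remaining component has at least $n-\sigma>n/2$ agents, so it avoids $X$. Hence $|X|\le\sigma-2f$.
\end{proof}

\noindent{\bf Decomposition into hubs:} Given a profile $(s,I)$, put
\[
\phi=\frac{I}{4s},\qquad \psi(t)=\frac{\phi}{2}\min\{t,\sqrt{st}\}.
\]
Note that $1/n\le\phi\le\Delta$. The function $\psi$ is increasing and concave with $\psi(0)=0$. So it is subadditive, and $\psi(t)/t$ is non-increasing.

Choose $L\subseteq V$ to maximize $\phi|L|-e(L,V\setminus L)$ subject to $|L|\le2s$. Let $V'=V\setminus L$, and write $\partial X=e(X,V'\setminus X)$ for $X\subseteq V'$. Start with $U=V'$. While $U$ contains a set $P$ with $\partial P<\psi(|P|)$, choose an inclusion-minimal such set, call it a \emph{hub}, and remove it from $U$. The set $V'$ and the function $\partial$ do not change during this process. There is at least one hub, because $\partial V'=0$. From now on $U$ denotes the final remainder.

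\begin{lemma}\label{lem:hubs}
The decomposition has the following properties.
\begin{enumerate}
\item[(a)] $|L|<s$, and $\partial X\ge\phi\min\{|X|,s\}$ for all $X\subseteq V'$ with $|X|\le|V'|/2$.
\item[(b)] $\partial X\ge\psi(|X|)$ for all $X\subseteq U$.
\item[(c)] Each hub $P$ has $|P|>4s$ and $\partial P<\psi(|P|)$. For all $X\subseteq P$ with $|X|\le|P|/2$,
\[
\psi(|X|)\le4\,e(X,P\setminus X)\qquad\text{and}\qquad e(X,V'\setminus P)\le3\,e(X,P\setminus X).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hubs}. The decomposition depends only on $G$ and $(s,I)$. We do not know how to find it in polynomial time.

\subsection{Steps of the exhaustive algorithm}\label{sec:exh}

To each $F\subseteq V$ with $|F|\le f$ we assign the set $D(F)$ of agents to be given up if $F$ is faulty. If $\sigma>n/9$, let $D(F)=V$. Otherwise $G$ has profile $(\sigma,2f)$ by Lemma~\ref{lem:profile}, and we use the corresponding decomposition. In both steps below, ties are broken in favor of a set of largest size.

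\begin{enumerate}
\item For each hub $P$, let $D_P$ minimize $e(X,P\setminus X)$ over all $X$ with $F\cap P\subseteq X\subseteq P$ and $|X|\le|P|/2$. If $|D_P|>|P|/4$, replace $D_P$ by $P$. Let $D_0=\bigcup_PD_P$.
\item Let $D_U$ minimize $\partial(D_0\cup X)$ over all $X$ with $F\cap U\subseteq X\subseteq U$.
\end{enumerate}
The set $F\cap P$ is a candidate in step 1, since $f\le\sigma<|P|/2$. We put $D(F)=L\cup D_0\cup D_U$.

Each agent $j$ now sends the set $X_j=\argmin Q_j$ along every simple path that starts at $j$, including the path of length zero. A message is labeled with its path and is accepted only from the predecessor on that path. A missing message is read as the empty set.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Decision rule:} Agent $v$ looks for a point $x$ and a set $F'$ with $|F'|\le f$ and $v\notin D(F')$, such that $x$ belongs to every set that $v$ received along a path avoiding $F'$. It outputs any such $x$, or $0$ if there is none.
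\end{minipage}}

\subsection{Steps in each iteration $t$ of gradient-descent}\label{sec:gd}

This algorithm uses any profile $(s,I)$, its decomposition, the constants $\mu$ and $\lambda$, a parameter $\alpha\in(0,1)$, and a bound $R_0>0$ on the norm of the solution. Only the agents of $V'$ take part, and $j\sim i$ means that $j$ is a neighbor of $i$ in $V'$. In the updates of agent $i$, $z_j$ stands for the value that $i$ receives from $j$, or $0$ if none arrives. The number
\[
m=\Delta f/\phi\ \ge1
\]
will act as an effective number of faults. We use two routines on real numbers.

\medskip
\noindent{\bf Routine $\Med(P,M,\epsilon)$:} Here $P$ is a hub or $V'$. Every agent has a starting value $z_i$, and the agents of $P$ have inputs $a_i$. Let $\omega_i=9\Delta f/|P|$ for $i\in P$ and $\omega_i=0$ otherwise. Let $M_l=\sqrt n\,M\,(1-1/(4n^3))^{l/2}$. In rounds $l=0,1,\dots$, as long as $M_l>\epsilon$, the agents update
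\begin{equation}\label{eq:med}
z_i\leftarrow z_i-\frac{M_l}{4\Delta n^2}\Bigl(\sum_{j\sim i}\sgn(z_i-z_j)+\omega_i\sgn(z_i-a_i)\Bigr).
\end{equation}
Each agent outputs its last value.

\medskip
\noindent{\bf Routine $\Sum(r)$:} Every agent has an input $a_i$, which it projects onto $[-r,r]$ to obtain $\hat a_i$. Put
\[
\tau=\frac{2r}{\phi},\qquad \delta=\frac r{n^2},\qquad M=\frac{48\Delta r}{\phi},\qquad q=\frac r{nM},\qquad \gamma=\frac1{1+23\Delta\tau/\delta}.
\]
Let $q_i=1$ if $i$ is in a hub, and $q_i=q$ if $i\in U$. Let $w_{ij}=23\tau$ if $i$ and $j$ are in the same hub, and $w_{ij}=\tau$ otherwise. Let $\chi(x)$ be the projection of $x/\delta$ onto $[-1,1]$. Starting from $z_i=0$, the agents repeat
\begin{equation}\label{eq:sum}
z_i\leftarrow z_i-\gamma\Bigl(q_iz_i-\hat a_i+\sum_{j\sim i}w_{ij}\,\chi(z_i-z_j)\Bigr)
\end{equation}
for $\lceil 2\ln(1/q)/(\gamma q)\rceil$ rounds. This moves the inputs into the hubs and evens them out inside each hub. Then, for each hub $P$, the agents run $\Med(P,M,r/n)$ with the resulting $z_i$ as inputs and with starting values $0$. If agent $i$ obtains $o_{i,P}$, it outputs $S_i(r)=\sum_P|P|\,o_{i,P}$.

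\medskip
Let $\theta=\alpha/(128\kappa)$, $R_t=(1-4\theta)^tR_0$, $\eta=1/(n\mu)$ and $x_i^0=0$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Local update rule:} In iteration $t$, agent $i$ computes $g_i=\nabla Q_i(x_i^t)$. The following steps run in parallel for all coordinates $k$.
\begin{enumerate}
\item Run $\Sum(r)$ on the inputs $g_i[k]$, in parallel for the scales $r=2^l\mu\theta R_t/\sqrt d$ with $l=0,\dots,\lceil\log_2(2\sqrt{nd}/\theta)\rceil$.
\item Intersect the intervals $[S_i(r)-750mr,\ S_i(r)+750mr]$ from the largest scale downward. Let $h_i[k]$ be the midpoint of the last non-empty intersection.
\item Run $\Med(V',3R_t,\theta R_{t+1}/\sqrt d)$ with starting values $x_i^t[k]$ and inputs $x_i^t[k]-\eta h_i[k]$. The output is $x_i^{t+1}[k]$.
\end{enumerate}
\end{minipage}}

\section{Fault-Tolerance Property}

Our first result concerns only the network.

\begin{theorem}\label{thm:doomed}
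For all $F,F'\subseteq V$ of size at most $f$:
\begin{enumerate}
\item[(i)] $F\subseteq D(F)$ and $|D(F)|\le10^4\Delta^2\sigma$;
\item[(ii)] every agent outside $D(F)\cup D(F')$ belongs to the unique largest component of $G-(F\cup F')$.
\end{enumerate}
\end{theorem}

The point is that $D(F)$ does not depend on $F'$, although a suitable $F'$ can isolate any given agent.

\begin{corollary}\label{cor:transmit}
There is a protocol by which, whatever the faulty set $F$ of size at most $f$, any two agents outside $D(F)$ communicate reliably.
\end{corollary}

\begin{proof}
The sender $u$ uses all simple paths to $v$. Agent $v$ accepts a value if all paths avoiding $F'$ carry it, for some $F'$ with $|F'|\le f$ and $u,v\notin D(F')$. The true value is accepted, with $F'=F$. No other value is, because by Theorem~\ref{thm:doomed} some path from $u$ to $v$ avoids $F\cup F'$.
\end{proof}

Some dependence on $\Delta$ is unavoidable here. Take a clique on $N\ge3$ agents, and for each pair $i,j$ add an agent adjacent to $i$ and $j$ only. For $f=1$ we have $\sigma=3$ and $\Delta=2(N-1)$. If a protocol gave up fewer than $\Delta/4$ agents for each single fault, then by counting some added agent would be kept when either of its two neighbors is faulty. This is impossible, since it cannot tell which of them lies.

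For optimization we make three assumptions. Unlike~\cite{GV21}, we require each non-faulty cost to be convex, and we impose the conditions on all of $\R^d$.

\begin{assumption}[{\bf Convexity and smoothness}]\label{as:smooth}
For $i\in\Hon$, $Q_i$ is convex and differentiable, and $\nabla Q_i$ is $\mu$-Lipschitz.
\end{assumption}

\begin{assumption}[{\bf Strongly convex average}]\label{as:strong}
The function $\frac1{|\Hon|}\sum_{i\in\Hon}Q_i$ is $\lambda$-strongly convex. Its minimum point is denoted by $x^*$.
\end{assumption}

\begin{assumption}[{\bf Redundancy}]\label{as:red}
The non-faulty costs are $2f$-redundant.
\end{assumption}

Comparing $\Hon$ with $\Hon\setminus\{i\}$ in Assumption~\ref{as:red} gives $\nabla Q_i(x^*)=0$ for all $i\in\Hon$. Hence $\ip{\nabla Q_i(x)}{x-x^*}\le\mu\norm{x-x^*}^2$, and for every $K\subseteq\Hon$,
\begin{equation}\label{eq:subset}
\sum_{i\in K}\ip{\nabla Q_i(x)}{x-x^*}\ \ge\ \bigl(\lambda|\Hon|-\mu|\Hon\setminus K|\bigr)\norm{x-x^*}^2 .
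\end{equation}
We define the \emph{fault-tolerance margin} of the network by
\[
\alpha(f)=1-\kappa\,\frac{\sigma(2f)-f}{n-f}.
\]
It is positive exactly when~\eqref{eq:threshold} holds.

\begin{theorem}\label{thm:threshold}
Consider the class of all costs that satisfy Assumptions~\ref{as:smooth}--\ref{as:red}, in any fixed dimension.
\begin{enumerate}
\item[(i)] If $\alpha(f)>0$, then $\sigma<2n/\kappa$ and the algorithm of Section~\ref{sec:exh} is $(f,10^4\Delta^2\sigma)$-resilient.
\item[(ii)] If $\alpha(f)\le0$, $\kappa\ge2$ and $\sigma>2f$, then no algorithm is $(f,n/8)$-resilient.
\end{enumerate}
In particular, if $\kappa\ge(400\Delta)^2$ and $\Delta\le2f\le n-2$, then an $(f,n/8)$-resilient algorithm exists if and only if $\alpha(f)>0$.
\end{theorem}

\begin{theorem}\label{thm:gd}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:red} hold and $\norm{x^*}\le R_0$. Let $G$ have profile $(s,I)$, and let $\alpha\in(0,1)$ satisfy
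\[
s\le(1-\alpha)\,\frac{n-f}{\kappa}\qquad\text{and}\qquad \Delta f\le10^{-10}\alpha I .
\]
Then, in the algorithm of Section~\ref{sec:gd}, all but fewer than $n/\kappa$ agents are non-faulty and satisfy
\[
\norm{x_i^t-x^*}\le2R_0\Bigl(1-\frac{\alpha}{32\kappa}\Bigr)^t\qquad\text{for all }t\ge0 .
\]
An iteration takes one gradient per agent and $n^{O(1)}\log(nd\kappa/\alpha)$ rounds. Each message has $O(d\,(n/s)\log(nd\kappa/\alpha))$ real numbers.
\end{theorem}

\begin{corollary}\label{cor:gd}
Let $\kappa\ge9$ and $1\le f_0<n/2$, and suppose that $\alpha=\alpha(f_0)>0$. Then $G$ has a profile that meets the conditions of Theorem~\ref{thm:gd} for every $f\le10^{-10}\alpha f_0/\Delta$.
\end{corollary}

\begin{proof}
Let $s=\sigma(2f_0)-f_0=(1-\alpha)(n-f_0)/\kappa$. Then $s<n/9$ and $\sigma(2f_0)\le2s<n/2$. Lemma~\ref{lem:profile} gives the profile $(s,2f_0)$.
\end{proof}

If $f_0$ satisfies~\eqref{eq:threshold} for condition number $2\kappa$, then $\alpha(f_0)>1/2$. This gives the comparison stated in the introduction.

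Our last result concerns faulty \emph{links}, which deliver arbitrary messages in both directions. Its proof is in Appendix~\ref{app:links}.

\begin{theorem}\label{thm:links}
Suppose that all agents are non-faulty and at most $b$ links are faulty. Consider all costs that share a minimum point and satisfy Assumptions~\ref{as:smooth} and~\ref{as:strong}, where $\kappa\ge4$. Let
\[
I^*=\min\{e(X,V\setminus X):\ n/\kappa\le|X|\le n/2\}.
\]
If $2b<I^*$, an exhaustive algorithm loses fewer than $n/\kappa$ agents. If $2b\ge I^*$, every algorithm loses at least $n/4$ agents in some execution.
\end{theorem}

\section{Proof of Theorem~\ref{thm:doomed}}

The faulty agents may have $\Delta f$ links, while a cut between two large parts of $G$ may have only $2f+1$. So a set grown from $F$ by a majority rule, as in~\cite{Upfal}, could spread over the whole network. We instead let it grow in each hub separately, so that the loss in a hub is paid for by the faults in that hub.

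If $\sigma>n/9$ then $D(F)=V$ and there is nothing to prove. Otherwise $s=\sigma$, $I=2f$ and
\begin{equation}\label{eq:psi}
\psi(t)=\frac f4\min\Bigl\{\frac t\sigma,\sqrt{\frac t\sigma}\Bigr\}.
\end{equation}

\noindent{\bf Part (i).} By construction $F\subseteq D(F)$. Fix a hub $P$ and let $f_P=|F\cap P|$. Before any replacement, $e(D_P,P\setminus D_P)\le\Delta f_P$, because $F\cap P$ is a candidate. Lemma~\ref{lem:hubs}(c) then gives $\psi(|D_P|)\le4\Delta f_P$ and $e(D_P,V'\setminus P)\le3\Delta f_P$. If $D_P$ is replaced by $P$, then, as $|P|/4>s$,
\[
\partial P<\psi(|P|)=2\psi(|P|/4)\le8\Delta f_P .
\]
So in both cases the final set satisfies
\begin{equation}\label{eq:DP}
\psi(|D_P|)\le8\Delta f_P\qquad\text{and}\qquad e(D_P,V'\setminus P)\le8\Delta f_P .
\end{equation}
For $X\subseteq U$ we have $\partial(D_0\cup X)=\partial D_0+\partial X-2e(X,D_0)$. We compare $D_U$ with the candidate $F\cap U$, and use Lemma~\ref{lem:hubs}(b) and~\eqref{eq:DP}:
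\[
\psi(|D_U|)\le\partial D_U\le\partial(F\cap U)+2e(D_U,D_0)\le\Delta|F\cap U|+16\Delta\sum_Pf_P\le16\Delta f .
\]
By subadditivity $\psi(|D_0\cup D_U|)\le24\Delta f$, so~\eqref{eq:psi} gives $|D_0\cup D_U|\le(96\Delta)^2\sigma$. Adding $|L|<\sigma$ proves (i).

\medskip
\noindent{\bf Part (ii).} Write $D=D_0\cup D_U$, and use primes for the sets built from $F'$. Let $v\in V'\setminus(D\cup D')$, and let $T$ be its component in the subgraph induced on $V'\setminus(D\cup D')$. It suffices to show that $|T|>\sigma$. Indeed, $T$ is connected in $G-(F\cup F')$, and at most $\sigma\le n/9$ agents lie outside the largest component of that graph. Suppose that $|T|\le\sigma$.

First let $T$ meet a hub $P$, and put $X=T\cap P$. Then $D_P\ne P$, so $|D_P|\le|P|/4$. Also $|X|\le\sigma<|P|/4$. Thus $D_P\cup X$ was a candidate in step 1, and it is larger than $D_P$. By the tie-breaking rule its cut in $P$ is strictly larger than that of $D_P$, which means
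\[
2e(X,D_P)<e(X,P\setminus X).
\]
In the same way $2e(X,D'_P)<e(X,P\setminus X)$. But $T$ is a component, so every link from $X$ to $P\setminus X$ ends in $D_P\cup D_P'$. This contradicts the sum of the two inequalities.

Otherwise $T\subseteq U$. Then $D_U\cup T$ was a larger candidate in step 2, so $2e(T,D)<\partial T$. Likewise $2e(T,D')<\partial T$. Every link counted in $\partial T$ ends in $D\cup D'$, which is again a contradiction. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

\noindent{\bf Part (i).} Since $\sigma\ge2f$, we have $\sigma\le2(\sigma-f)<2n/\kappa$. By Theorem~\ref{thm:doomed}(i) it suffices to show that every $v\notin D(F)$ outputs $x^*$. We may assume $\sigma\le n/9$. The pair $(x^*,F)$ satisfies the decision rule, because $x^*\in X_j$ for all $j\in\Hon$.

Let $(x,F')$ be any pair that satisfies the rule. By Theorem~\ref{thm:doomed}(ii), $v$ lies in the largest component $K$ of $G-(F\cup F')$. Each $j\in K$ has a path to $v$ inside $K$. This path avoids $F'$ and delivers the true set $X_j$. Therefore $\nabla Q_j(x)=0$ for all $j\in K$.

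Delete $f-|F|$ further agents of $K$. At most $2f$ agents have now been deleted, so a component of size at least $n-\sigma$ remains, and it must lie in $K$. Hence $|K|\ge n-\sigma+f-|F|$, that is, $|\Hon\setminus K|\le\sigma-f$. Now~\eqref{eq:subset} gives
\[
0\ \ge\ \bigl(\lambda(n-f)-\mu(\sigma-f)\bigr)\norm{x-x^*}^2=\alpha(f)\,\lambda(n-f)\norm{x-x^*}^2 .
\]
So $x=x^*$.

\medskip
\noindent{\bf Part (ii).} We use the standard two-scenario argument~\cite{Dolev,FLM}. Choose $Z$ with $|Z|=2f$ such that the largest component of $G-Z$ has $n-\sigma$ agents. If that component has at least $(n-2f)/4$ agents, call it $W$. Otherwise let $W$ be a union of components with total size between $(n-2f)/4$ and $(n-2f)/2$. Put $Y=V\setminus(W\cup Z)$. Then no link joins $W$ and $Y$, and
\begin{equation}\label{eq:Y}
Y\ne\emptyset\qquad\text{and}\qquad |Y|+f\ge(n-f)/\kappa .
\end{equation}
In the first case this follows from $\sigma>2f$ and $\alpha(f)\le0$. In the second it follows from $|Y|\ge(n-2f)/2$ and $\kappa\ge2$.

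Split $Z$ into $Z_1$ and $Z_2$ of size $f$, and fix points $p_1\ne p_2$. Build an auxiliary system from $W\cup Z$, with its links, and two copies $Y_1,Y_2$ of $Y$, each with its internal links. For $a=1,2$, connect $Y_a$ to $Z_a$ as in $G$, and let $Y_a$ receive nothing from $Z_{3-a}$. Agents in $W$ have cost $0$. Agents in $Y_a\cup Z_a$ have cost $\frac\mu2\norm{x-p_a}^2$. Run the given algorithm at every agent.

The behavior of $W\cup Y_a\cup Z_a$ is that of the non-faulty agents in an execution on $G$ with faulty set $Z_{3-a}$. Assumption~\ref{as:smooth} holds in this execution, and so does Assumption~\ref{as:strong}, by~\eqref{eq:Y}. At least $f+1$ non-faulty agents have the quadratic cost, so any $n-2f$ non-faulty agents include one of them. Thus Assumption~\ref{as:red} holds, and the solution is $p_a$.

Each agent of $W$ behaves identically in the two executions, so it is lost in at least one. One execution therefore loses at least $f+|W|/2\ge f+(n-2f)/8>n/8$ agents.

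\medskip
For the last statement, let $\Delta\le2f\le n-2$. We can delete $2f$ agents so that one of the remaining agents is isolated, and so $\sigma>2f$. If also $\kappa\ge(400\Delta)^2$, the loss in part (i) is below $2\cdot10^4\Delta^2n/\kappa\le n/8$. \qed

\section{Proof of Theorem~\ref{thm:gd}}

Put $\Lambda=\alpha\lambda(n-f)/2$. The hypotheses give
\begin{equation}\label{eq:m}
m=\frac{4s\Delta f}{I}\le4\cdot10^{-10}\alpha s\qquad\text{and}\qquad\mu m\le10^{-9}\Lambda .
\end{equation}
We use three claims, proved in Appendices~\ref{app:core}--\ref{app:sum}. The first selects the agents that will succeed. The other two hold whatever the remaining agents send.

\begin{claim}\label{cl:core}
There is a set $C\subseteq V'\setminus F$ whose complement $\bar C=V'\setminus C$ satisfies $|\bar C|\le4m$ and $e(C,\bar C)\le2\Delta f$, and such that for all $X\subseteq C$ with $|X|\le|C|/2$,
\[
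e(X,C\setminus X)\ge e(X,\bar C)+\frac\phi4\min\{|X|,s\}.
\]
\end{claim}

\begin{claim}\label{cl:med}
Consider $\Med(P,M,\epsilon)$ and a compact interval $J$. Suppose that at least $2|P|/3$ agents of $P\cap C$ have inputs in $J$, and that all starting values on $C$ are within $M$ of one point of $J$. Then all outputs on $C$ are within $\epsilon$ of one point of $J$.
\end{claim}

\begin{claim}\label{cl:sum}
If the inputs of $\Sum(r)$ satisfy $\sum_{j\in C}a_j^2\le mr^2$, then $|S_i(r)-a(C)|\le750mr$ for all $i\in C$.
\end{claim}

Note that $|V\setminus C|<s+4m\le(1+\alpha)s<n/\kappa$. We show by induction that for each $t$ there is a point $x^t$ with
\begin{equation}\label{eq:inv}
\norm{x^t-x^*}\le R_t\qquad\text{and}\qquad|x_i^t[k]-x^t[k]|\le\theta R_t/\sqrt d\quad\text{for all }i\in C\text{ and all }k .
\end{equation}
This implies the stated error bound. For $t=0$ take $x^0=0$.

Assume~\eqref{eq:inv}. Let $g=\sum_{j\in C}g_j$ and $A_k=(\sum_{j\in C}g_j[k]^2)^{1/2}$. For $j\in C$ we have $\norm{g_j}\le2\mu R_t$, so the largest scale is at least $A_k/\sqrt m$. Let $r^*$ be the smallest scale that is at least $A_k/\sqrt m$. By Claim~\ref{cl:sum}, the intervals of an agent $i\in C$ contain $g[k]$ at all scales $r\ge r^*$. So $h_i[k]$ lies in the interval of scale $r^*$, and
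\[
|h_i[k]-g[k]|\le1500\,mr^*\le\varepsilon_k,\qquad\text{where }\ \varepsilon_k=3000\sqrt m\,A_k+1500\,m\mu\theta R_t/\sqrt d .
\]
Apply Claim~\ref{cl:med} to the interval with center $x^t[k]-\eta g[k]$ and radius $\theta R_t/\sqrt d+\eta\varepsilon_k$. All inputs on $C$ lie in it, and the starting values are within $3R_t$ of its center. Call the resulting point $x^{t+1}[k]$. The second part of~\eqref{eq:inv} then holds for $t+1$.

For the first part, put $u=x^t-x^*$, $g^\circ=\sum_{j\in C}\nabla Q_j(x^t)$ and $p=\ip{g^\circ}{u}$. By~\eqref{eq:subset} and~\eqref{eq:m},
\[
p\ge\bigl(\lambda(n-f)-\mu s-4\mu m\bigr)\norm u^2\ge\Lambda\norm u^2 .
\]
A convex function $Q$ with $\mu$-Lipschitz gradient satisfies $\norm{\nabla Q(x)-\nabla Q(y)}^2\le\mu\ip{\nabla Q(x)-\nabla Q(y)}{x-y}$ \cite[Theorem 2.1.5]{Nesterov}. Since $\nabla Q_j(x^*)=0$, we obtain
\[
\sum_{j\in C}\norm{\nabla Q_j(x^t)}^2\le\mu p,\qquad\norm{g^\circ}^2\le n\mu p,\qquad\norm{u-\eta g^\circ}^2\le\norm u^2-\eta p .
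\]
Moreover $\norm{g_j-\nabla Q_j(x^t)}\le\mu\theta R_t$ for $j\in C$. Hence $\eta\norm{g-g^\circ}\le\theta R_t$ and $(\sum_kA_k^2)^{1/2}\le\sqrt{\mu p}+\sqrt n\,\mu\theta R_t$. By~\eqref{eq:m} we have $3000\sqrt{\mu m}\le\sqrt\Lambda/4$, $3000\sqrt m\le\sqrt n$ and $1500m\le n$. Therefore
\[
\norm{x^{t+1}-(x^t-\eta g^\circ)}\le2\theta R_t+\eta\Bigl(\sum_k\varepsilon_k^2\Bigr)^{1/2}\le4\theta R_t+\frac\eta4\sqrt{\Lambda p}.
\]
If $u=0$, this gives $\norm{x^{t+1}-x^*}\le4\theta R_t\le R_{t+1}$. Otherwise $\norm{u-\eta g^\circ}\le\norm u-\eta p/(2\norm u)$ and $\sqrt{\Lambda p}\le p/\norm u$. So
\[
\norm{x^{t+1}-x^*}\le\norm u-\frac{\eta p}{4\norm u}+4\theta R_t\le\Bigl(1-\frac{\eta\Lambda}4+4\theta\Bigr)R_t\le R_{t+1},
\]
because $\eta\Lambda\ge\alpha/(4\kappa)=32\theta$. This completes the induction.

Finally, $1/\gamma$ and $1/q$ are polynomial in $n$, since $\phi\ge1/n$. Each call of $\Med$ takes $O(n^3\log(nd\kappa/\alpha))$ rounds. There are $d$ coordinates, $O(\log(nd\kappa/\alpha))$ scales and fewer than $n/s$ hubs. This gives the stated costs. \qed

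\section{Summary}

We have studied exact P2P optimization of smooth, convex, $2f$-redundant costs with a strongly convex average, when a few agents may be lost. For $\kappa\ge(400\Delta)^2$ and $\Delta\le2f\le n-2$, the tolerance of a known network is decided by the size of the component that survives the deletion of $2f$ agents, through inequality~\eqref{eq:threshold}. For $\kappa\ge9$, gradient-descent comes within a factor $O(\Delta)$ of the threshold for $2\kappa$. We have not determined the threshold for faulty agents at small $\kappa$, or whether the loss $O(\Delta^2\sigma)$ can be reduced to $O(\Delta\sigma)$. It also remains open whether the exact threshold can be reached in polynomial time.

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:hubs}}\label{app:hubs}

(a) Comparing $L$ with the empty set gives $e(L,V\setminus L)\le\phi|L|\le I/2$. The profile then forces $|L|<s$. Let $X\subseteq V'$. If $|X|\le s$, comparing $L$ with $L\cup X$ gives $\partial X-e(X,L)\ge\phi|X|$. If $s\le|X|\le|V'|/2$, then $\partial X\ge I-e(L,V')\ge3\phi s$.

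(b) This is the stopping condition.

(c) We have $|V'|>8s$, and $\psi(t)\le\phi\min\{t,s\}$ for $t\le4s$. So by (a) every hub has more than $4s$ agents.

Let $X\subseteq P$ be non-empty, with $x=|X|$, $p=|P|$ and $x\le p/2$. Since $p-x\ge\max\{x,s\}$,
\[
\psi(p)-\psi(p-x)=\frac\phi2\cdot\frac{x\sqrt s}{\sqrt p+\sqrt{p-x}}\le\frac\phi2\cdot\frac{x\sqrt s}{2\sqrt{\max\{x,s\}}}=\frac{\psi(x)}2 .
\]
Put $e_1=e(X,P\setminus X)$ and $e_2=e(X,V'\setminus P)$. The minimality of $P$ gives
\[
e_1+e_2=\partial X\ge\psi(x),\qquad e_1-e_2=\partial(P\setminus X)-\partial P\ge\psi(p-x)-\psi(p)\ge-\frac{\psi(x)}2 .
\]
Adding these yields $\psi(x)\le4e_1$. The second inequality then gives $e_2\le3e_1$. \qed

\section{Appendix: Proof of Claim~\ref{cl:core}}\label{app:core}

Let $\bar C$ maximize $\frac\phi4|X|-\partial X$ over all $X$ with $F\cap V'\subseteq X\subseteq V'$ and $|X|\le2s$. The set $F\cap V'$ is a candidate, since $f\le m\le s$. Comparing with it and using Lemma~\ref{lem:hubs}(a), we get
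\[
\frac\phi2|\bar C|\le\partial\bar C\le\Delta f+\frac\phi4|\bar C| .
\]
Hence $|\bar C|\le4m\le s$ and $\partial\bar C\le2\Delta f$.

Let $X\subseteq C=V'\setminus\bar C$. If $|X|\le s$, comparing $\bar C$ with $\bar C\cup X$ gives $e(X,C\setminus X)-e(X,\bar C)\ge\phi|X|/4$. If $s\le|X|\le|C|/2$, then
\[
e(X,C\setminus X)-e(X,\bar C)=\partial X-2e(X,\bar C)\ge\phi(s-4m)\ge\phi s/4 .
\]
This proves the claim. \qed

\section{Appendix: Proof of Claim~\ref{cl:med}}\label{app:med}

All vectors in this proof are indexed by $C$. Let $\beta_i=e(\{i\},\bar C)$ and $\nu_i=\beta_i+\omega_i+\Delta f/n$, so that $\nu(C)\le12\Delta f$. Let $\mathrm{TV}(u)$ be the sum of $|u_i-u_j|$ over the links inside $C$. We first show that
\begin{equation}\label{eq:tv}
\mathrm{TV}(u)\ge\sum_{i\in C}\nu_i|u_i|\qquad\text{whenever }u(C)=0 .
\end{equation}
Put $\nu_i'=\nu_i+\nu(C)/|C|$. The numbers $|P|$, $|C|$ and $n$ are at least $s$, and $22m\le s/4$. So by Claim~\ref{cl:core}, for $X\subseteq C$ with $|X|\le|C|/2$,
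\[
\nu'(X)\le e(X,\bar C)+22\Delta f\min\{|X|/s,1\}\le e(X,C\setminus X).
\]
Let $c_0$ be a median of $u$. Apply this bound to the sets $\{i:u_i>y\}$ for $y>c_0$ and $\{i:u_i<y\}$ for $y<c_0$, and integrate over $y$. We obtain $\mathrm{TV}(u)\ge\sum_i\nu_i'|u_i-c_0|$. Since $u(C)=0$, we have $|c_0|\le\sum_i|u_i-c_0|/|C|$. The triangle inequality now gives~\eqref{eq:tv}.

Let $z$ be the current vector, with mean $\bar z$. Let $v$ be the vector of bracketed terms in~\eqref{eq:med}. The point of $\{y\mathbf 1:y\in J\}$ nearest to $z$ is $c\mathbf 1$, where $c$ is the projection of $\bar z$ onto $J$. Write $z-c\mathbf1=u+\zeta\mathbf1$ with $u(C)=0$ and $\zeta=\bar z-c$. By symmetry assume $\zeta\ge0$. We bound the contributions to $\ip{v}{z-c\mathbf1}$.
\begin{itemize}
\item The links inside $C$ contribute $\mathrm{TV}(u)$.
\item The links from $i$ to $\bar C$ contribute at least $-\beta_i(|u_i|+\zeta)$.
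\item The input term of $i$ contributes at least $-\omega_i(|u_i|+\zeta)$. If $a_i\in J$, it contributes at least $\omega_i(\zeta-|u_i|)$. This is clear for $\zeta=0$. For $\zeta>0$ we have $c=\max J\ge a_i$, and so $\sgn(z_i-a_i)(z_i-c)\ge z_i-c$.
\end{itemize}
The agents with inputs in $J$ have total weight at least $6\Delta f$, and the others at most $3\Delta f$. Also $\beta(C)\le2\Delta f$. With~\eqref{eq:tv} this gives
\[
\ip{v}{z-c\mathbf1}\ge\frac{\Delta f}n\sum_i|u_i|+\Delta f\,\zeta\ge\frac\Delta n\norm{z-c\mathbf1}.
\]
Moreover $\omega_i\le9\phi m/s\le\Delta$, so $\norm v^2\le4\Delta^2n$. Thus the distance $\rho_l$ from $z$ to $\{y\mathbf 1:y\in J\}$ before round $l$ satisfies
\[
\rho_{l+1}^2\le\rho_l^2-\frac{2M_l\rho_l}{4n^3}+\frac{M_l^2}{4n^3}.
\]
The right-hand side is convex in $\rho_l$, and it is at most $M_{l+1}^2$ at $\rho_l=0$ and at $\rho_l=M_l$. Since $\rho_0\le M_0$, induction gives $\rho_l\le M_l$. The routine stops when $M_l\le\epsilon$. \qed

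\section{Appendix: Proof of Claim~\ref{cl:sum}}\label{app:sum}

We compare the execution with the equilibrium of an imaginary fault-free execution on $V'$, in which $\hat a_i=0$ for $i\in\bar C$. By the Cauchy--Schwarz inequality and $m\le s$, these inputs satisfy
\begin{equation}\label{eq:load}
\sum_{i\in X}|\hat a_i|\le r\min\{|X|,\sqrt{s|X|}\}=\tau\psi(|X|)\qquad\text{for all }X\subseteq V'.
\end{equation}
By the choice of $\gamma$, the map~\eqref{eq:sum} preserves the coordinate-wise order. Adding $c\ge0$ to all coordinates raises each output by at most $(1-\gamma q)c$. So the map contracts the maximum norm by the factor $1-\gamma q$, and it has a fixed point $y$:
\begin{equation}\label{eq:fix}
q_iy_i=\hat a_i-\sum_{j\sim i}w_{ij}\chi(y_i-y_j),\qquad i\in V'.
\end{equation}
When~\eqref{eq:fix} is summed over a set, the links inside that set cancel.

\medskip
\noindent{\bf Step 1: $y$ varies by at most $r/n$ on each hub.} Otherwise, as $r/n=n\delta$, some hub $P$ splits into non-empty sets $X_1,X_2$ with $y_i-y_j\ge\delta$ for all $i\in X_1$ and $j\in X_2$. Let $e_0=e(X_1,X_2)$ and $N(X)=\sum_{i\in X}|\hat a_i|+\tau e(X,V'\setminus P)$. Summing~\eqref{eq:fix} gives
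\[
y(X_1)\le N(X_1)-23\tau e_0,\qquad y(X_2)\ge-N(X_2)+23\tau e_0 .
\]
Let $X$ be the smaller of the two sets and $Y$ the other. The mean of $y$ is larger on $X_1$ than on $X_2$, so
\[
\frac{23\tau e_0}{|X|}<\frac{N(X)}{|X|}+\frac{N(Y)}{|Y|}.
\]
However,~\eqref{eq:load} and Lemma~\ref{lem:hubs}(c) give $N(X)\le7\tau e_0$ and
\[
\frac{N(Y)}{|Y|}\le\frac{2\tau\psi(|P|)}{|P|/2}\le\frac{4\tau\psi(|X|)}{|X|}\le\frac{16\tau e_0}{|X|}.
\]
This is a contradiction.

\medskip
\noindent{\bf Step 2: the hubs hold almost the whole sum.} On the hubs,~\eqref{eq:fix} gives $|y_i|\le M':=r+23\tau\Delta$. Suppose that some value exceeds $M'+n\delta$. Then there is a non-empty $X\subseteq U$ on which $y$ is positive and exceeds all values outside $X$ by at least $\delta$. Summing~\eqref{eq:fix} over $X$ gives $0<q\,y(X)=\hat a(X)-\tau\,\partial X$. This contradicts~\eqref{eq:load} and Lemma~\ref{lem:hubs}(b). Negative values are symmetric. So $|y_i|\le M'+n\delta\le M$ for all $i$.

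Let $\bar y_P$ be the mean of $y$ on the hub $P$. Summing~\eqref{eq:fix} over $V'$ gives
\begin{equation}\label{eq:mass}
\Bigl|\sum_P|P|\,\bar y_P-\hat a(C)\Bigr|=q\,|y(U)|\le qnM=r .
\end{equation}

\noindent{\bf Step 3: the effect of the faults.} Let $\Phi$ be the map~\eqref{eq:sum} on $\R^C$, with the links to $\bar C$ omitted. Let $\xi_i=23\tau\,e(\{i\},\bar C)$ and $\Phi^\pm=\Phi\pm\gamma\xi$. These maps also preserve order and contract by $1-\gamma q$. Let $z^\pm$ be their fixed points. The fixed-point equations give $|z_i^\pm|\le M/q$ and, when summed over $C$,
\[
\sum_{i\in C}q_i(z_i^+-z_i^-)=2\xi(C)\le92\,\tau\Delta f=184\,mr .
\]
Whatever $\bar C$ sends, one round takes a vector $z$ on $C$ to a vector between $\Phi^-(z)$ and $\Phi^+(z)$. By induction, the actual iterates lie between the iterates of $\Phi^-$ and of $\Phi^+$ started at $0$. After the prescribed number of rounds these are within $q^2\cdot M/q=r/n$ of $z^-$ and $z^+$. The same comparison applies to the constant sequence $y$ restricted to $C$, and in the limit gives $z^-\le y\le z^+$ on $C$. So the final values satisfy $|z_i-y_i|\le z_i^+-z_i^-+r/n$.

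Put $E_P=\sum_{i\in P\cap C}|z_i-\bar y_P|$. Since $q_i=1$ on the hubs, Step 1 now gives
\[
\sum_PE_P\le184\,mr+2r\le186\,mr .
\]

\noindent{\bf Step 4: reading the hubs.} Let $J$ be the interval with center $\bar y_P$ and radius $4E_P/|P|$. At most $|P|/4$ agents of $P\cap C$ have $z_i\notin J$. Also $|\bar C|\le4m\le|P|/12$ and $|\bar y_P|\le M$. So Claim~\ref{cl:med} applies, and $|o_{i,P}-\bar y_P|\le4E_P/|P|+r/n$ for all $i\in C$. Together with~\eqref{eq:mass},
\[
|S_i(r)-\hat a(C)|\le744\,mr+2r\le746\,mr .
\]
Finally $|a_j-\hat a_j|\le a_j^2/(4r)$ for $j\in C$, so $|a(C)-\hat a(C)|\le mr/4$. \qed

\section{Appendix: Proof of Theorem~\ref{thm:links}}\label{app:links}

Suppose that $2b<I^*$. For a set $B$ of at most $b$ links, let $t_B(X)$ count the links of $B$ with at least one end in $X$. Let $D(B)$ be a largest maximizer of $2t_B(X)-e(X,V\setminus X)$ subject to $|X|\le n/2$. The maximum is non-negative, so at most $2b$ links leave $D(B)$. Hence $|D(B)|<n/\kappa$.

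Take two such sets $B,B'$ and delete their links. At most $2b$ links of $G$ leave any union of the remaining components. So no such union has size in $[n/\kappa,\,n-n/\kappa]$. Since $\kappa\ge4$, adding components one at a time shows that a single component $K$ has $|V\setminus K|<n/\kappa$.

Suppose that $T=V\setminus(K\cup D(B)\cup D(B'))$ is non-empty. Then $D(B)\cup T$ is a larger candidate than $D(B)$, so
\[
2\bigl(t_B(D(B)\cup T)-t_B(D(B))\bigr)+2e(T,D(B))<e(T,V\setminus T).
\]
Thus fewer than half of the links leaving $T$ belong to $B$ or end in $D(B)$. The same holds for $B'$. But every link leaving $T$ is of one of these two kinds, because links from $T$ to $K$ belong to $B\cup B'$. So $T$ is empty.

Now use the decision rule of Section~\ref{sec:exh}, with sets $B'$ of at most $b$ links in place of $F'$. If $B$ is the faulty set and $v\notin D(B)$, then $(x^*,B)$ satisfies the rule. If $(x,B')$ satisfies it, then $v\in K$, and so $x$ minimizes $Q_j$ for all $j\in K$. Inequality~\eqref{eq:subset} holds with $\Hon=V$, since the costs share a minimum point. As $\mu|V\setminus K|<\lambda n$, it gives $x=x^*$.

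Conversely, let $n/\kappa\le|Y|\le n/2$ and $e(Y,V\setminus Y)\le2b$. Split the links leaving $Y$ into $B_1$ and $B_2$, each of size at most $b$. Give $W=V\setminus Y$ the cost $0$. For $a=1,2$, attach a copy $Y_a$ of $Y$ to $W$ through $B_a$ only, with costs $\frac\mu2\norm{x-p_a}^2$, where $p_1\ne p_2$. As in Section~\ref{sec:threshold}, $W\cup Y_a$ behaves as in an admissible execution with faulty links $B_{3-a}$ and solution $p_a$. One of the two executions loses at least $|W|/2\ge n/4$ agents. \qed

\end{document}
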